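# Activity Maximization with Seed Quotas Is Hard to Approximate within a Polynomial Factor unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Activity maximization asks for seed users whose cascade triggers as much interaction as possible between influenced users. Must every efficient algorithm lose a polynomial factor in the worst case? The known evidence for such a loss comes from average-case conjectures. We derive it from worst-case assumptions.

Our main result concerns seed quotas on polynomially many, possibly overlapping, groups of users. There is a small absolute constant $c>0$ such that, unless FPT = W[1], no polynomial time algorithm achieves ratio $n^{c}$ on networks with $n$ users. This holds even if every quota is at least $n^{c}$ and the algorithm may exceed every quota by a factor of $n^{c}$. Submodular objectives have constant-factor approximations under such quotas. The proof uses a test in which a single quadratic objective enforces an unbounded number of conditions with no loss in the exponent.

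For the original problem with one budget, under the independent cascade model, we prove polynomial inapproximability assuming the Projection Games Conjecture and P ≠ NP.

## 1 Introduction

Suppose you run a campaign whose aim is discussion. You recruit some users, they pass the topic on, and you gain whenever two neighbors have both heard of it. Besides the overall budget, you face limits on how many recruits may come from each city, age group or community. How close to the best campaign can an efficient algorithm get?

If the aim were only to reach many users, the answer would be a constant factor, as long as no limit is very small. The reason is that the influence spread is submodular [2, 4]. Wang, Yang, Pei and Chen [1] introduced the discussion objective, called *activity*, and showed that it is not submodular. With a single budget, they proved that maximizing it is at least as hard as densest $k$-subgraph, and they gave an algorithm whose factor depends on the data.

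Could a better algorithm guarantee a small factor on all inputs? Their reduction does not rule out a factor of $n^{\eta}$ for every $\eta>0$. To our knowledge, polynomial hardness of densest $k$-subgraph is known only from average-case conjectures. The worst-case bounds stop at $n^{o(1)}$, with or without large quotas. We make three contributions.

First, we construct a test network with a rigidity property (Theorem 1). Some of its optimal solutions encode permutations of $\Theta(\log n)$ coordinates. Any solution within a small polynomial factor of optimal must, near one of its points, act like a permutation on *every* subset of the coordinates. Gap amplification by repetition increases the exponent of the instance size with each repetition. Here the exponent stays fixed, however many subsets we inspect.

Second, we use the test to prove that activity maximization with quotas has no $n^{c}$-approximation unless FPT = W[1] (Theorem 4). The quotas are large and may be violated, so the hardness does not come from rounding. The instances need no propagation, so the result holds in both standard diffusion models. It also applies to nonnegative bilinear programs over packing polytopes (Corollary 1).

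Last, we turn to the single budget of [1]. Under the independent cascade model, we turn any approximation algorithm for activity into one for satisfiable projection games (Theorem 5). This gives polynomial hardness under the Projection Games Conjecture and P ≠ NP (Corollary 2).

These results have limits. Our exponent is $c=2^{-67}$, which we have not optimized. The W[1] result needs polynomially many overlapping groups. We prove nothing new about densest $k$-subgraph itself.

Section 2 defines the problem, and Section 3 analyzes the test network. Sections 4 and 5 prove the two hardness results. Section 6 discusses earlier work, and Section 7 concludes. Table 1 lists the main symbols.

| Notation | Description |
|---|---|
| $G=(V,E,B)$, $n$ | A network with diffusion parameters $B$, and its number of nodes |
| $A_{u,v}$, $\delta_A(S)$ | The strength of an edge, and the activity of a seed set |
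| $\Omega=X\sqcup Y$ | The coordinates, $r$ on each side |
| $P=[q]^{\Omega}$ | The points of the test network |
| $\mu$, $Q(\mu)$ | A fractional seed set, and its activity |
| $\mu_T(u)$, $\varphi_u(T)$ | The mass and the deficiency of the $T$-cell of $u$ |
| $H$, $\ell$ | An instance of Clique |
| $W_v$ | The codeword of a vertex $v$ of $H$ |

*Table 1: Main symbols.*

## 2 Problem Formulation

### 2.1 Diffusion Models

A network is a directed graph $(V,E)$ with a number $B_{u,v}\in[0,1]$ on each edge. A cascade starts with a seed set $S$ active.

In the independent cascade (IC) model, a newly active node $u$ makes one independent attempt to activate each out-neighbor $v$, and succeeds with probability $B_{u,v}$. In the linear threshold (LT) model, the weights entering a node sum to at most 1. A node becomes active once the weight from its active in-neighbors reaches its own uniformly random threshold in $(0,1]$. Both models are from [2]. If $B=0$, exactly the seeds are active in either model.

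### 2.2 Activity Maximization with Quotas

Each edge also has a strength $A_{u,v}\ge 0$. Following [1], the activity of $S$ is

$$\delta_A(S)=\sum_{(u,v)\in E}A_{u,v}\Pr[u\text{ and }v\text{ both become active}].$$

In the *single-budget* problem, we maximize $\delta_A(S)$ subject to $|S|\le k$. In the problem *with quotas*, the input also lists groups $V_1,\dots,V_p\subseteq V$ and integers $b_1,\dots,b_p$. A feasible set must satisfy $|S\cap V_j|\le b_j$ for all $j$. We regard the budget as the quota of the group $V$.

A set is *$\beta$-feasible* if $|S\cap V_j|\le\beta b_j$ for all $j$. An *$\alpha$-approximation* returns a set whose activity is at least $1/\alpha$ times that of the best feasible set. All algorithms in this paper are deterministic.

Unit quotas can express the independent set problem, so they make even linear objectives hard to approximate [22]. We are interested in large quotas, where this obstacle disappears. If all quotas are $\Omega(\eta^{-2}\log p)$, a monotone submodular function with a value oracle can be maximized within $1-1/e-\eta$ [4]. The influence spread and the two bounding functions of [1] are monotone submodular.

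### 2.3 Complexity Assumptions

The assumption FPT ≠ W[1] is equivalent to the following statement [5]. No algorithm decides whether a graph $H$ has a clique on $\ell$ vertices in time $f(\ell)|H|^{O(1)}$, for any computable $f$.

A *projection game* consists of a bipartite graph of variables, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(x,y)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(x))=\sigma(y)$. The value of a labeling is the fraction of edges it satisfies. The size $N$ is the total number of variables, edges and symbols.

We use the following consequence of the Projection Games Conjecture [6]. For some $\gamma>0$, it is NP-hard to distinguish satisfiable games from games in which every labeling has value at most $N^{-\gamma}$.

## 3 Properties of a Test Network

In this section, we define the test network and prove two lemmas. We then combine them to describe all solutions with high activity.

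### 3.1 The Network

Fix the absolute constants

$$t=2^{10},\qquad \varepsilon=t^{-4},\qquad q=2^{8t^2}.$$

Let $r$ be a multiple of $t$, and put $m=r/t$. We always take $r$ above an absolute constant, so that

$$4(r+1)\le e^{\varepsilon r}\qquad\text{and}\qquad \lfloor e^{\varepsilon r/3}\rfloor\ge 2^{\varepsilon r/3}.\tag{1}$$

Let $X$ and $Y$ be disjoint sets of $r$ coordinates each. Put $\Omega=X\cup Y$ and $P=[q]^{\Omega}$. Two points $u,u'\in P$ are adjacent, written $u\sim u'$, if they differ in exactly $m$ coordinates of $X$ and exactly $m$ coordinates of $Y$. For $\mu:P\to\mathbb R_{\ge0}$, define

$$Q(\mu)=\sum_{u\sim u'}\mu(u)\mu(u'),\qquad D=\binom rm(q-1)^m,$$

where the sum is over ordered pairs.

For $T\subseteq\Omega$, the *$T$-cell* of $u$ is the set of points that agree with $u$ outside $T$. The $T$-cells partition $P$. Let $\mu_T(u)$ be the total mass of the $T$-cell of $u$. The *basic quotas* are

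$$\mu_T(u)\le q^{\min\{|T\cap X|,\,|T\cap Y|\}}\qquad\text{for all }T\subseteq\Omega,\ u\in P.\tag{Q1}$$

Taking $T=\Omega$ shows that the total mass is at most $q^r$. Taking $T=Y$ shows that the points with any given $X$-part have total mass at most 1.

For a bijection $\pi:X\to Y$, let

$$S_\pi=\{u\in P: u_{\pi(a)}=u_a\text{ for all }a\in X\}.$$

**Fact 1.** *The indicator $\mu$ of $S_\pi$ has $Q(\mu)=q^rD$. Moreover, $\mu_{F\cup J}(u)\le q^{|\pi(F)\cap J|}$ for all $F\subseteq X$, $J\subseteq Y$ and $u\in P$. In particular, $\mu$ satisfies (Q1).*

*Proof.* A point of $S_\pi$ is determined by its $X$-part. Changing $m$ coordinates of that part changes exactly $m$ coordinates of the $Y$-part. So each of the $q^r$ points of $S_\pi$ has $D$ neighbors in $S_\pi$. Two points of $S_\pi$ in one $(F\cup J)$-cell can differ at $a\in X$ only if $a\in F$ and $\pi(a)\in J$. ∎

### 3.2 Approximate Submodularity

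Fix $\mu$ satisfying (Q1). For a point $u$ with $\mu(u)>0$, define the *deficiency*

$$\varphi_u(T)=\frac{|T|}{2}-\log_q\mu_T(u).$$

It is nonnegative by (Q1). For $S_\pi$, it vanishes exactly on the sets $F\cup\pi(F)$. We therefore read a small value of $\varphi_u(F\cup J)$ as saying that $\mu$ maps $F$ to $J$ near $u$.

Put $\lambda=r/\log_2q=m/(8t)$. Call a point $u$ of positive mass *regular* if

$$\varphi_u(T\cup T')+\varphi_u(T\cap T')\le\varphi_u(T)+\varphi_u(T')+5\lambda\quad\text{for all }T,T'\subseteq\Omega.\tag{2}$$

**Lemma 1.** *The points that are not regular have total mass at most $2^{-r}q^r$.*

*Proof.* Fix $T$ and $T'$. For $u$ of positive mass, let

$$Z(u)=\frac{\mu_T(u)\,\mu_{T'}(u)}{\mu_{T\cup T'}(u)\,\mu_{T\cap T'}(u)}.$$

The inequality in (2) fails for $T,T'$ exactly when $Z(u)>2^{5r}$.

Each $(T\cap T')$-cell equals $K\cap K'$ for a unique $T$-cell $K$ and a unique $T'$-cell $K'$. These two cells lie in a common $(T\cup T')$-cell $M$. If $K\cap K'$ has positive mass, it contributes $\mu(K)\mu(K')/\mu(M)$ to $\sum_u\mu(u)Z(u)$. Hence

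$$\sum_u\mu(u)Z(u)\le\sum_{M:\,\mu(M)>0}\ \sum_{K,K'\subseteq M}\frac{\mu(K)\mu(K')}{\mu(M)}=\sum_M\mu(M)\le q^r.$$

By Markov's inequality, the points with $Z(u)>2^{5r}$ have mass at most $2^{-5r}q^r$. Summing over the $2^{4r}$ pairs $(T,T')$ proves the lemma. ∎

Since deficiencies are nonnegative, at a regular point the union of a few sets of small deficiency also has small deficiency.

### 3.3 From Many Sets to All Sets

High activity will give small deficiency for only an exponentially small fraction of the $m$-subsets of $X$. The next lemma shows that this is enough.

We use McDiarmid's inequality [7]. Suppose a function $g$ of $s$ independent variables changes by at most 1 when any one variable changes. Then, for $z\ge0$, each of $\Pr[g\ge\mathbb Eg+z]$ and $\Pr[g\le\mathbb Eg-z]$ is at most $e^{-2z^2/s}$.

**Lemma 2.** *Let $\mathcal F$ be a family of $m$-subsets of $X$ with $|\mathcal F|\ge\frac14e^{-\varepsilon r}\binom rm$. For every $C\subseteq X$, there are $F_1,\dots,F_t\in\mathcal F$ with*

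$$|(F_1\cup\dots\cup F_t)\,\triangle\, C|\le 2m.$$

*Proof.* Let $\nu$ be the distribution on subsets of $X$ that includes each coordinate independently with probability $1/t$. The most likely size is $m$, so that size has probability at least $1/(r+1)$. By (1), $\nu(\mathcal F)\ge e^{-2\varepsilon r}$.

Let $g(F)=\min_{F'\in\mathcal F}|F\triangle F'|$. McDiarmid's inequality gives

$$e^{-2\varepsilon r}\le\Pr_\nu[g=0]\le e^{-2(\mathbb E_\nu g)^2/r}.$$

Therefore $\mathbb E_\nu g\le\sqrt\varepsilon\,r=m/t$.

Now choose a uniformly random coloring $\chi:X\to[t]$. For $j\in[t]$, let

$$I_j=\{a\in C:\chi(a)=j\}\cup\{a\in X\setminus C:\chi(a)=1\}.$$

Each $I_j$ has distribution $\nu$. Their union contains $C$, and in expectation it contains at most $m$ other coordinates. Let $F_j$ be a member of $\mathcal F$ nearest to $I_j$. Replacing every $I_j$ by $F_j$ changes the union in at most $\sum_jg(I_j)$ coordinates, which is at most $m$ in expectation. So some coloring achieves the stated bound. ∎

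**Theorem 1.** *Suppose that $\mu$ satisfies (Q1) and $Q(\mu)\ge e^{-\varepsilon r}q^rD$. Then there are a point $u$ of positive mass and sets $T_C\subseteq\Omega$, one for each $C\subseteq X$, such that for all $C,C'\subseteq X$,*

$$|(T_C\cap X)\triangle C|\le2m,\qquad\varphi_u(T_C)\le m,\qquad\varphi_u(T_C\cup T_{C'})\le2m.$$

*Proof.* Write $\rho=e^{-\varepsilon r}$, and note that $\rho/4\ge2^{-r}$. For an $m$-subset $F$ of $X$, let $d_F(u)$ be the mass of those neighbors of $u$ whose $X$-part differs from that of $u$ exactly on $F$. There are $(q-1)^m$ such $X$-parts, so (Q1) gives $d_F(u)\le(q-1)^m$. Put $d(u)=\sum_Fd_F(u)$. Then $d(u)\le D$ and $Q(\mu)=\sum_u\mu(u)d(u)$.

By Lemma 1, the points that are not regular contribute at most $2^{-r}q^rD\le\frac\rho2q^rD$ to this sum. The total mass is at most $q^r$, so some regular point $u$ has $d(u)\ge\rho D/2$. Fix this point, and let

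$$\mathcal F=\{F: d_F(u)\ge\tfrac\rho4(q-1)^m\}.$$

The sets outside $\mathcal F$ contribute at most $\rho D/4$ to $d(u)$. Hence $|\mathcal F|\ge\frac\rho4\binom rm$.

For $F\in\mathcal F$, classify the neighbors counted in $d_F(u)$ by the $m$-subset of $Y$ on which they differ from $u$. There are at most $2^r$ classes. Let $J(F)$ be the subset belonging to the heaviest class. That class lies in the $(F\cup J(F))$-cell of $u$, so

$$\mu_{F\cup J(F)}(u)\ge2^{-r}\cdot\tfrac\rho4\,(q-1)^m\ge2^{-3r}q^m.$$

Thus $\varphi_u(F\cup J(F))\le3\lambda$. By (2) and nonnegativity, a union of $s$ such sets has deficiency at most $3s\lambda+5(s-1)\lambda\le sm/t$.

Given $C$, take $F_1,\dots,F_t$ from Lemma 2 and put $T_C=\bigcup_j(F_j\cup J(F_j))$. The first bound is Lemma 2. The other two are the cases $s=t$ and $s=2t$. ∎

The point $u$ and the error bounds are the same for all $2^r$ sets $C$. This lets us inspect $\ell$ sets at a cost that does not depend on $\ell$.

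## 4 Hardness with Quotas

In this section, we reduce from Clique. Let $H=(V_H,E_H)$ have at least one edge, and let $2\le\ell\le|V_H|$. We first define the quotas, then bound the optimum from both sides, and finally pass to seed sets.

### 4.1 The Quotas

Take the smallest admissible $r$ with $r\ge256\ln|V_H|$. Then $r=O(\log|V_H|)$, with a constant independent of $\ell$.

**Lemma 3.** *In time $2^{O(r)}$, one can find sets $W_v\subseteq Y$ for $v\in V_H$ such that $|W_v|=r/8$, and $|W_v\cap W_w|\le r/32$ whenever $v\ne w$.*

*Proof.* Identify $Y$ with $[r/8]\times[8]$, and identify each word in $[8]^{r/8}$ with its graph. A random word agrees with a fixed word in $r/64$ positions on average. By McDiarmid's inequality, it agrees in more than $r/32$ positions with probability at most $e^{-r/256}\le1/|V_H|$. Each chosen word thus excludes at most a $1/|V_H|$ fraction of all words, so greedy selection finds $|V_H|$ words. ∎

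The *shape* of a sequence of $\ell$ subsets of an $r$-element set is the list of sizes of the $2^\ell$ regions of its Venn diagram. The number of shapes is at most

$$(r+1)^{2^\ell}\le(2^\ell)!\,e^{r+1}.\tag{3}$$

For each shape, fix sets $C_1,\dots,C_\ell\subseteq X$ having that shape. Keep the shape only if $|C_i|=r/8$ for all $i$ and $|C_i\cap C_j|\le r/32$ for all $i\ne j$.

Each kept shape gives one instance. Its quotas are (Q1) together with the following, for all $u\in P$, $J\subseteq Y$ and $i\ne j$:

$$\mu_{C_i\cup J}(u)\le q^{\,\max_{v\in V_H}|J\cap W_v|},\tag{Q2}$$

$$\mu_{C_i\cup C_j\cup J}(u)\le q^{\,\max_{vw\in E_H}|J\cap(W_v\cup W_w)|}.\tag{Q3}$$

Informally, (Q2) allows $C_i$ to be mapped only to the codeword of a vertex. Likewise, (Q3) allows $C_i\cup C_j$ to be mapped only to the two codewords of an edge.

### 4.2 Lower Bound and Upper Bound

**Theorem 2.** *If $H$ has a clique on $\ell$ vertices, then for some kept shape there is a 0/1 function $\mu$ that satisfies (Q1)–(Q3) and has $Q(\mu)=q^rD$.*

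*Proof.* Let $v_1,\dots,v_\ell$ be a clique. The shape of $(W_{v_1},\dots,W_{v_\ell})$ is kept, by Lemma 3. Matching corresponding Venn regions gives a bijection $\pi:X\to Y$ with $\pi(C_i)=W_{v_i}$ for all $i$. Let $\mu$ be the indicator of $S_\pi$. Fact 1 gives the value of $Q(\mu)$ and (Q1). It also gives (Q2) with $v=v_i$, and (Q3) with $vw=v_iv_j$. ∎

**Theorem 3.** *If $H$ has no clique on $\ell$ vertices, then for every kept shape, every $\mu\ge0$ satisfying (Q1)–(Q3) has $Q(\mu)<e^{-\varepsilon r}q^rD$.*

*Proof.* Suppose that $Q(\mu)\ge e^{-\varepsilon r}q^rD$. We construct a clique. Take $u$ and the sets $T_C$ from Theorem 1. Write $T_{C_i}=F_i\cup J_i$ with $F_i\subseteq X$ and $J_i\subseteq Y$.

We begin with a general estimate. Let $F,C\subseteq X$ and $J\subseteq Y$, and suppose that every $(C\cup J)$-cell has mass at most $q^\kappa$. Fixing the coordinates in $F\setminus C$ splits an $(F\cup J)$-cell into $q^{|F\setminus C|}$ parts, each inside a $(C\cup J)$-cell. Hence

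$$\tfrac12(|F|+|J|)-\varphi_u(F\cup J)\le\kappa+|F\setminus C|.$$

Since $|F|-2|F\setminus C|=|C|-|F\triangle C|$, this rearranges to

$$2\kappa\ge|C|+|J|-|F\triangle C|-2\varphi_u(F\cup J).\tag{4}$$

*Finding the vertices.* Apply (4) to $F_i$, $C_i$ and $J_i$, with $\kappa$ from (Q2). Let $v_i$ attain the maximum in (Q2). Then $2|J_i\cap W_{v_i}|\ge|C_i|+|J_i|-4m$. As $|C_i|=|W_{v_i}|$, this says that

$$|J_i\triangle W_{v_i}|\le4m.\tag{5}$$

*Finding the edges.* Fix $i\ne j$. Put $F=F_i\cup F_j$, $C=C_i\cup C_j$ and $J=J_i\cup J_j$. By Theorem 1, $|F\triangle C|\le4m$ and $\varphi_u(F\cup J)\le2m$.

Let the edge $vw$ attain the maximum $\kappa$ in (Q3). Then (4) gives $2\kappa\ge|C|+|J|-8m$. Since $\kappa\le|J|$ and $|C|\ge7r/32$, we get

$$|J\cap(W_v\cup W_w)|=\kappa\ge\frac{7r}{32}-8m.$$

By (5), all but at most $8m$ elements of $J$ lie in $W_{v_i}\cup W_{v_j}$. Therefore

$$|(W_{v_i}\cup W_{v_j})\cap(W_v\cup W_w)|\ge\frac{7r}{32}-16m=\frac{13r}{64}.\tag{6}$$

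If $v\notin\{v_i,v_j\}$, Lemma 3 bounds the left side of (6) by $|W_w|+2\cdot r/32=12r/64$, a contradiction. The same argument applies to $w$. Since $v\ne w$, we obtain $\{v,w\}=\{v_i,v_j\}$.

Thus $v_iv_j\in E_H$ for all $i\ne j$, and $v_1,\dots,v_\ell$ form a clique. ∎

### 4.3 Inapproximability

**Theorem 4.** *Let $c=2^{-67}$. Consider activity maximization under the IC model or the LT model, with $n$ nodes and at most $n^2$ groups, each with quota at least $n^c$. Unless FPT = W[1], no polynomial time algorithm, given such an instance and a number $\Theta$, distinguishes the following cases.*

- *Yes: some feasible $S$ has $\delta_A(S)\ge\Theta$.*
- *No: every $n^c$-feasible $S$ has $\delta_A(S)<\Theta/n^c$.*

*In particular, there is then no polynomial time $n^c$-approximation, even if it may output an $n^c$-feasible set. All of this holds with $B=0$ and unit strengths.*

*Proof.* Let $R=\lfloor e^{\varepsilon r/3}\rfloor$. For each kept shape, build a network on $V=P\times[R]$. Whenever $u\sim u'$, put an edge from every copy of $u$ to every copy of $u'$. All edges have strength 1 and diffusion parameter 0.

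For each cell $K$, make $K\times[R]$ a group. Its quota is $R$ times the smallest bound that (Q1)–(Q3) place on $K$. The cell $P$ gives the budget $k=Rq^r$. Let $\Theta=R^2q^rD$.

We have $n=Rq^{2r}\le q^{3r}$, and there are at most $4^rq^{2r}\le n^2$ groups. Since $\log_2q=2^{23}$ and $\varepsilon=2^{-40}$, (1) gives

$$n^c\le2^{3r\cdot2^{-44}}\le2^{\varepsilon r/3}\le R.$$

So every quota is at least $n^c$.

Suppose that $H$ has an $\ell$-clique. Take the shape and the set $S_\pi$ from Theorem 2. Then $S_\pi\times[R]$ is feasible and has activity $\Theta$. So at least one instance is a Yes instance.

Suppose that $H$ has no $\ell$-clique, and let $S$ be $n^c$-feasible in any of the instances. Define

$$\mu(u)=|S\cap(\{u\}\times[R])|/R^2.$$

Because $n^c\le R$, this function satisfies (Q1)–(Q3). By Theorem 3 and $R^3\le e^{\varepsilon r}$,

$$\delta_A(S)=R^4Q(\mu)<R^4e^{-\varepsilon r}q^rD\le Rq^rD=\Theta/R\le\Theta/n^c.$$

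So every instance is a No instance.

Each instance is built in time $2^{O(r)}=|V_H|^{O(1)}$, with an exponent independent of $\ell$. Run the supposed algorithm on all the instances, and accept if it answers Yes at least once. By (3), this decides Clique in time $f(\ell)|V_H|^{O(1)}$ for a computable $f$. ∎

Theorem 3 holds for fractional $\mu$, so the continuous problem is hard as well.

**Corollary 1.** *Unless FPT = W[1], the value*

$$\max\{x^{\mathsf T}Ay:\ x,y\in\mathbb R^n_{\ge0},\ Mx\le b,\ My\le b\}$$

*cannot be approximated within $n^c$ in polynomial time, even when $A$ and $M$ are 0/1 matrices.*

*Proof.* Let $A$ be the adjacency matrix of the test network, and let $Mx\le b$ express (Q1)–(Q3). If $H$ has an $\ell$-clique, some shape has value at least $q^rD$. Otherwise, for feasible $x$ and $y$, Theorem 3 gives

$$x^{\mathsf T}Ay\le2Q\Big(\frac{x+y}2\Big)<2e^{-\varepsilon r}q^rD.$$

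Finally, $e^{\varepsilon r}/2\ge R\ge|P|^c$. ∎

## 5 Hardness with a Single Budget

We now remove the groups and use propagation in their place. In the IC model, a node that several seeds can reach is activated only once. This limits what a solution can gain by spending many seeds in one place.

### 5.1 The Network of a Game

Take a satisfiable projection game of size $N$, with isolated variables removed. We first make it regular. Replace each variable $x$ of degree $d_x$ by $d_x$ copies. Replace each edge $(x,y)$ by all $d_xd_y$ edges between the copies, each with the same map and with weight $1/(d_xd_y)$.

Let $U$ be the new set of variables. Each has weighted degree 1, and the total weight is $|U|/2$. The new game is satisfiable. Conversely, a labeling that satisfies a fraction $\beta$ of its weight yields a labeling of the original game with value at least $\beta$. To obtain it, use the label of a random copy of each variable, and derandomize by conditional expectations.

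For $Z\subseteq U$, let $w(Z)$ be the weight of the game edges inside $Z$. Define an IC network $G_Z$ as follows.

- There is a node $(x,a)$ for each $x\in Z$ and $a\in\Sigma$.
- For each game edge $e=(x,y)$ inside $Z$ and each $b\in\pi_e(\Sigma)$, there is a node $z_{e,b}$.
- For each such $e$ and each $a\in\Sigma$, an edge from $(x,a)$ to $z_{e,\pi_e(a)}$ has probability 1 and strength 0.
- An edge from $z_{e,b}$ to $(y,b)$ has probability 0 and strength $w_e$, the weight of $e$.

This network has at most $2N^2+N^4\le N^5$ nodes.

### 5.2 The Reduction

Assume that we have a polynomial time algorithm for the single-budget IC problem, with ratio $\alpha\ge1$ on networks of at most $N^5$ nodes. One call yields either a good labeling or a much smaller set that is still dense.

**Lemma 4.** *Let $Z\ne\emptyset$ satisfy $w(Z)\ge\theta|Z|$, where $\theta>0$. Let $\tau\ge2$ be an integer, and put $\theta'=\theta/(3\alpha)$. In polynomial time, one can find one of the following:*

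1. *a nonempty $Z'\subseteq Z$ with $|Z'|\le|Z|/\tau$ and $w(Z')\ge\theta'|Z'|$;*
2. *a labeling of $Z$ that satisfies weight at least $(\theta'/\tau)^2|Z|$ inside $Z$.*

*Proof.* Run the algorithm on $G_Z$ with budget $|Z|$. A satisfying labeling gives a seed set of activity $w(Z)$, so the output has activity at least $3\theta'|Z|$. Replace each seed of the form $z_{e,b}$ by one of its in-neighbors. This can only enlarge the active set.

The seeds now give each variable $x$ a list $L_x\subseteq\Sigma$ of size $s_x$, with $\sum_xs_x\le|Z|$. Their activity is $\sum_ew_eM_e$, where

$$M_e=|\pi_e(L_x)\cap L_y|\le\min\{s_x,s_y\}\qquad\text{for }e=(x,y).$$

We divide the game edges inside $Z$ into three classes.

The first class has $\min\{s_x,s_y\}\ge\tau$. For $j\ge1$, put $Z_j=\{x\in Z:s_x\ge\max\{j,\tau\}\}$. The class contributes at most $\sum_jw(Z_j)$. Also $\sum_j|Z_j|\le|Z|$, and $|Z_j|\le|Z|/\tau$ for each $j$. If the class contributes at least $\theta'|Z|$, some nonempty $Z_j$ gives outcome 1. Assume from now on that it contributes less.

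The second class has $\min\{s_x,s_y\}<\tau$ and $\max\{s_x,s_y\}>\tau/\theta'$. At most $\theta'|Z|/\tau$ variables have lists longer than $\tau/\theta'$, and each has weighted degree 1. So this class contributes at most $\theta'|Z|$.

The remaining edges contribute at least $\theta'|Z|$, and they have $s_xs_y\le\tau^2/\theta'$. Give each variable an independent uniform label from its list, or any label if the list is empty. Each remaining edge is then satisfied with probability at least $M_e\theta'/\tau^2$. Conditional expectations give outcome 2. ∎

**Theorem 5.** *Suppose that single-budget activity maximization under the IC model has a polynomial time $\alpha(n)$-approximation, with $\alpha$ nondecreasing. Fix an integer $h\ge1$. Then, for any satisfiable projection game of size $N$, one can find in polynomial time a labeling of value at least*

$$\frac{1}{128\,N^{10/h}\,(3\alpha(N^5))^{2h}}.$$

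*Proof.* Put $\alpha=\alpha(N^5)$, $\tau=\lceil N^{5/h}\rceil$ and $\beta=\big(4\tau(3\alpha)^h\big)^{-2}$. We label the regular game in rounds.

Suppose that fewer than $|U|/4$ variables are labeled, and let $Z$ be the set of unlabeled variables. Then $w(Z)\ge|U|/2-|U|/4\ge|Z|/4$. Apply Lemma 4 with $\theta=1/4$. Whenever outcome 1 occurs, apply the lemma again to $Z'$ and $\theta'$.

Outcome 1 cannot occur $h$ times in a row, because the resulting set would have positive weight and at most one variable. So within $h$ calls we label some nonempty subset $Z^*\subseteq Z$ and satisfy weight at least $\beta|Z^*|$ inside it. Fix these labels and start the next round.

The sets labeled in different rounds are disjoint. Once at least $|U|/4$ variables are labeled, the satisfied weight is at least $\beta|U|/4$. This is a fraction $\beta/2$ of the total. Label the other variables arbitrarily and return to the original game. The stated bound follows from $\tau\le2N^{5/h}$. ∎

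**Corollary 2.** *Assume the Projection Games Conjecture and P ≠ NP. Then, for some $c'>0$, single-budget activity maximization under the IC model has no polynomial time $n^{c'}$-approximation. This holds even when all propagation probabilities are 0 or 1.*

*Proof.* Take $\gamma$ from Section 2.3, an integer $h>20/\gamma$, and $c'=1/h^2$. Given an $n^{c'}$-approximation, Theorem 5 finds a labeling of value at least $N^{-20/h}/(128\cdot9^h)$ in every satisfiable game. This exceeds $N^{-\gamma}$ for large $N$.

On an arbitrary game, run the procedure within its time bound, and accept only if it returns a labeling of value above $N^{-\gamma}$. This solves the NP-hard gap problem. ∎

## 6 Related Work

Kempe, Kleinberg and Tardos [2] established the submodular approach to influence maximization. Wang et al. [1] defined activity maximization, reduced densest $k$-subgraph to it by switching propagation off, and applied the sandwich strategy of Lu, Chen and Lakshmanan [3]. Our proof of Theorem 4 switches propagation off in the same way. A continuous version of the problem appears in [17]. For a different seeding problem with two kinds of seeds, Chen, Li, Lin and Rubinstein [18] ruled out every constant factor.

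Densest $k$-subgraph has an $O(n^{1/4+\eta})$-approximation, and its polynomial hardness is supported by planted instances [8]. Khot [9] ruled out an approximation scheme under a subexponential-time assumption. NP-hardness for some constant factor was recently obtained by Czupor, as reported in [12]. Manurangsi [10] proved hardness within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis, and within every $n^{o(1)}$ under its gap version. Refutations of both hypotheses have since been announced; see the discussion in [11]. We use neither hypothesis.

With disjoint groups, the program in Corollary 1 already expresses two-prover games. This connection underlies the hardness of quadratic programming proved by Bellare and Rogaway [13]. With parallel repetition [14], it gives hardness within $2^{\log^{1-\eta}n}$ unless NP has quasi-polynomial algorithms. Obtaining a polynomial factor by this route calls for a form of the sliding scale conjecture [15, 6]. Theorem 4 avoids that conjecture by letting the groups overlap.

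On the algorithmic side, El Housni, Foussoul and Goyal [16] approximate $\max x^{\mathsf T}y$ over two packing polytopes within a polylogarithmic factor. Corollary 1 shows that their guarantee cannot extend from the identity matrix to all 0/1 matrices unless FPT = W[1].

Several of our ingredients are standard. Lemma 1 is a pointwise form of the submodularity of entropy, and the first half of Lemma 2 is the usual concentration argument on the cube. Comparing strings on random sets of coordinates is the idea behind direct product tests [19]. Encoding clique vertices by short vectors is common in parameterized inapproximability [20, 11]. Passing to a poorly expanding subset and peeling it off is familiar from algorithms for unique games [21]. To our knowledge, the test in Theorem 1 and the two resulting reductions are new.

## 7 Conclusions

We showed that activity maximization with large overlapping quotas cannot be approximated within a fixed power of $n$ unless FPT = W[1], even with polynomial violation of the quotas. The proof rests on one network in which high activity forces consistent behavior on every set of coordinates. For a single budget under the IC model, we proved polynomial hardness assuming the Projection Games Conjecture and P ≠ NP.

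Three questions remain open. We do not know the true exponent for the problem with quotas. We do not know whether FPT ≠ W[1] suffices for a single budget. Finally, the network of Section 5 does not respect the weight constraint of the LT model, so extending Corollary 2 to that model needs another construction.
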